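\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{The Minimax Rate of Variable Selection by Convex Penalties under Correlated Gaussian Designs}
\author{Claude}
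\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, how many observations least squares with a convex penalty needs in order to select variables when the design is Gaussian and correlated. The penalty may be any convex function fixed before the data are seen, and may depend on the correlation matrix of the $p$ covariates. Let $b$ be a lower bound on the size of the non null coefficients and $V$ an upper bound on the variance of the response. We first replace the $\ell_1$ term of the generalized Elastic Net by a minimax concave term, weak enough for the penalty to remain convex. The resulting estimator is sign consistent once $n\geq CV\log p/b^2$, for every known correlation matrix whose smallest eigenvalue is bounded below. No irrepresentable condition is needed. We then prove that no convex penalty does better in the worst case, even if many errors are tolerated. Suppose that the sparsity $q$ satisfies $q\leq n\leq p\leq q^A$, that the signal variance may reach $qb^2$, and that the noise level is not exponentially smaller than $b$. If $n\leq cV\log p/b^2$, there is a nearly isotropic design on which every convex penalty gets more than $q^{1-\gamma}$ signs of some signal wrong, with probability tending to one. Here $A>1$ and $\gamma\in(0,1)$ are arbitrary constants. The rate is thus governed by the variance of the response, whereas nonconvex methods only pay for the sparsity and the variance of the noise.
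\end{abstract}

\section{Introduction}

In genomics and many other fields one looks for the few covariates that act on a response among many correlated candidates. The usual framework is the linear model
\begin{equation}\label{lm}
\by=\bX\beta^\star+\beps,
\end{equation}
where $\by\in\R^n$, the design $\bX$ has columns $\bX_1,\dots,\bX_p$, and $\beta^\star\in\R^p$ has at most $q$ non null entries. Throughout the paper, $'$ denotes transposition, $\norm{\cdot}$ is the Euclidean or operator norm, and the following assumption is in force.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The rows of $\bX$ are i.i.d.\ $\cN(0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix. The noise $\beps\sim\cN(0,\sigma^2I_n)$, with $\sigma>0$, is independent of $\bX$.
\end{enumerate}
An estimator is sign consistent if its signs agree with those of $\beta^\star$, zeros included, with probability tending to one.

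For the Lasso \cite{Tib}, sign consistency essentially requires the Irrepresentable Condition (IC)
\begin{equation}\label{IC}
\max_{j\notin S}\big|\Sigma_{jS}\Sigma_{SS}^{-1}\sign(\beta^\star_S)\big|\leq1,
\end{equation}
where $S$ is the support of $\beta^\star$; see \cite{ZhaoYu,Wai}. This condition can fail even when $\Sigma$ is very well conditioned. It can be avoided by thresholding or reweighting a first estimate \cite{MY,Zou,TZhang}, or by nonconvex penalties \cite{CHZhang,LW}.

Several authors have instead tried to keep a single convex criterion. The Elastic Net \cite{ZH} is sign consistent under a variant of IC \cite{JiaYu}, and preconditioning transforms the data before the Lasso is applied \cite{JiaRohe}. Zhu, Adjakossa, L\'evy-Leduc and Tern\`es \cite{gEN} proposed to build $\Sigma$ into the penalty. They whiten the design and add a ridge term in the whitened coordinates. In the original coordinates, their generalized Elastic Net (gEN) minimizes
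\begin{equation}\label{gEN}
\norm{\by-\bX\beta}^2+\lambda\norm{\beta}_1+\eta\,\beta'\Sigma\beta,\qquad\lambda,\eta>0.
\end{equation}

Their proposal raises a general question: what is the best that a convex penalty can do when $\Sigma$ is known? We call \emph{convex estimator} any measurable function $\hb$ of $(\bX,\by)$ that almost surely minimizes
\begin{equation}\label{crit}
\frac1{2n}\norm{\by-\bX\beta}^2+R(\beta),
\end{equation}
where $R:\R^p\to\R\cup\{+\infty\}$ is convex, non random and not identically $+\infty$. The function $R$ may depend on $\Sigma$, $n$, $\sigma$ and the class of signals considered. It need not be separable, symmetric, homogeneous or easy to compute.

Some limits of convex penalties are known. Lee, Sun and Taylor \cite{LST} show that an irrepresentable condition is necessary for geometrically decomposable penalties. Celentano and Montanari \cite{CM} bound from below the estimation error of permutation invariant convex penalties for independent covariates, with $n$ proportional to $p$; see \cite{TYR} for rotationally invariant designs. Bellec \cite{Bellec} gives lower bounds on the prediction error of convex penalties. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} construct ill-conditioned designs on which every preconditioned Lasso fails. None of these results gives the sample size that the best convex penalty needs for selection.

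We show that, in the minimax sense and when $q\leq n\leq p\leq q^A$, this sample size is of order
\begin{equation}\label{nstar}
n^\star=\frac{\sigma^2+B^2}{b^2}\,\log p .
\end{equation}
Here $b$ is a lower bound on the size of the non null coefficients, $B^2\geq qb^2$ is an upper bound on $\beta^{\star\prime}\Sigma\beta^\star$, and $\sigma/b$ is assumed not to be exponentially small. The upper bound is attained by a modification of \eqref{gEN}. Given $0<\phi\leq\lambda_{\min}(\Sigma)$, let
\begin{equation}\label{pen}
R_\Sigma(\beta)=\frac12\beta'\Sigma\beta+\sum_{j=1}^p\rho(\beta_j),
\qquad
\rho(t)=\frac\phi2\int_0^{|t|}\Big(\frac b4-u\Big)_+du .
\end{equation}
The function $\rho$ is the minimax concave penalty of \cite{CHZhang}, and the quadratic term of gEN makes the sum convex. The lower bound, which is the main result, says more than that sign consistency fails. A constant factor below $n^\star$, every convex estimator makes a number of errors that is almost linear in $q$.

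The ingredients of \eqref{pen} are not new. The minimax concave penalty has been combined with a ridge term in \cite{Mnet} and with a graph Laplacian in \cite{SLS}. Offsetting its concavity by a quadratic form is the principle of perspective relaxations \cite{PWE,DCL}. What matters here is that the quadratic form is $\Sigma$ itself, as in \cite{gEN}.

Section \ref{sec:theo} states the results. Section \ref{sec:ill} examines their assumptions and compares them with other methods, and Section \ref{sec:disc} lists what remains open. All proofs are in Section \ref{sec:proofs}.

\section{Theoretical results}\label{sec:theo}

For $0<b\leq B\leq\infty$, we consider the class of signals
$$
\Theta=\big\{\beta\in\R^p:\ \norm{\beta}_0\leq q,\ \ |\beta_j|\geq b\text{ whenever }\beta_j\neq0,\ \ \beta'\Sigma\beta\leq B^2\big\}.
$$
On $\Theta$ the variance of the response is at most $\sigma^2+B^2$. Selection errors are counted by
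$$
H(\hb,\beta^\star)=\#\{j:\ \sign(\hb_j)\neq\sign(\beta^\star_j)\}.
$$

We begin with the penalty \eqref{pen}. Let $\tb$ be the vector that vanishes outside the support $S$ of $\beta^\star$ and satisfies
$$
\tb_S=\big(\bX_S'\bX_S+n\Sigma_{SS}\big)^{-1}\bX_S'\by .
$$

\begin{lem}\label{lem:kkt}
Let $0<\phi\leq\lambda_{\min}(\Sigma)$. Then $R_\Sigma$ is the sum of $\frac{\phi b}8\norm{\beta}_1$ and a differentiable, $\frac\phi2$-strongly convex function. If $\beta^\star\in\Theta$, the minimizer of \eqref{crit} with $R=R_\Sigma$ equals $\tb$ and has the signs of $\beta^\star$ on the intersection of the events
\begin{align*}
\Omega_1&=\big\{|\tb_j-\beta^\star_j/2|\leq|\beta^\star_j|/4\ \text{ for all }j\in S\big\},\\
\Omega_2&=\big\{|\bX_j'(\by-\bX\tb)/n-(\Sigma\tb)_j|\leq\phi b/8\ \text{ for all }j\notin S\big\}.
\end{align*}
\end{lem}

In particular, the criterion can be minimized by proximal gradient iterations, like the Lasso.

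\begin{thm}\label{thm:up}
There is an absolute constant $c_0>0$ with the following property. Assume \ref{A1}, $0<\phi\leq\lambda_{\min}(\Sigma)$ and $0<b\leq B<\infty$. Then the minimizer $\hb$ of \eqref{crit} with $R=R_\Sigma$ satisfies
$$
\sup_{\beta^\star\in\Theta}\bP\big(H(\hb,\beta^\star)>0\big)\leq5p\,\exp\Big(-c_0\,\frac{n\phi^2b^2}{\sigma^2+B^2}\Big).
$$
\end{thm}

The penalty does not depend on $n$, $q$, $\sigma$ or $B$, and nothing is assumed about the largest eigenvalue of $\Sigma$. The next theorem shows that the resulting sample size cannot be improved by any convex penalty.

\begin{thm}\label{thm:low}
Fix $\kappa>1$, $A>1$ and $\gamma\in(0,1)$. There are constants $c>0$ and $q_0$, depending only on $(\kappa,A,\gamma)$, with the following property. Let
$$
q_0\leq q\leq p\leq q^A\qquad\text{and}\qquad b\sqrt q\leq B\leq\infty .
$$
Then there is a $p\times p$ correlation matrix $\Sigma$ with condition number at most $\kappa$ such that, under \ref{A1}, whenever $\sigma\geq b\exp(-q^{1-\gamma})$ and
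\begin{equation}\label{nsmall}
q\leq n\leq c\,\min\Big\{\frac{\sigma^2+B^2}{b^2},\,p\Big\}\log p,
\end{equation}
every convex estimator $\hb$ satisfies
$$
\inf_{\beta^\star\in\Theta}\bP\big(H(\hb,\beta^\star)\leq q^{1-\gamma}\big)\leq q^{-\gamma/28}.
$$
\end{thm}

The theorem does not require $\hb$ to be close to $\beta^\star$ in any norm. This generality is needed, because the estimator of Theorem \ref{thm:up} is close to $\beta^\star/2$.

\begin{cor}\label{cor}
Fix $\phi,\gamma\in(0,1)$ and $A>1$. There are positive constants $c$, $C$ and $q_0$ such that the following holds under \ref{A1} when $q_0\leq q\leq n\leq p\leq q^A$, $B\geq b\sqrt q$ and $\sigma\geq b\exp(-q^{1-\gamma})$.
\begin{enumerate}[label=(\roman*)]
\item If $n\geq Cn^\star$, then for every $\Sigma$ with $\lambda_{\min}(\Sigma)\geq\phi$ and every $\beta^\star\in\Theta$, the convex penalty $R_\Sigma$ makes no error with probability at least $1-1/p$.
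\item If $n\leq cn^\star$, there is a $\Sigma$ with $\lambda_{\min}(\Sigma)\geq\phi$ for which every convex estimator makes more than $q^{1-\gamma}$ errors on some $\beta^\star\in\Theta$, with probability at least $1-q^{-\gamma/28}$.
\end{enumerate}
\end{cor}

The idea behind Theorem \ref{thm:low} is as follows. We construct a design with long chains of sparse signals along which the whitened signal acquires one new orthogonal coordinate at each step. The chains have about $B^2/b^2$ steps, which may be far more than $q$. Let $\tau$ be the standard deviation of the inner product between the residual and an irrelevant direction, divided by $n$. An estimator that makes few errors must resist scores of size $\tau\sqrt{\log p}$ in most of the directions in which a chain can continue. Its optimal value therefore increases by about $b\tau\sqrt{\log p}$ at each step of a well chosen chain. On the other hand, the slope of the optimal value is at most about $\tau\sqrt n$, and the chain stays in a ball of radius $B$. This suggests $(B^2/b^2)\,b\tau\sqrt{\log p}\lesssim B\tau\sqrt n$, which is the claimed bound. The proof must also deal with the variation of $\tau$ along the chain, and with the fact that the estimator is only assumed to succeed on an event of small probability.

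\section{Illustrations}\label{sec:ill}

\subsection{Discussion on the assumptions}

Consider the design used in the simulations of \cite{gEN}. The correlation is $0.3$ between active variables, $0.7$ between non active ones and $0.5$ across the two groups. The active coefficients are equal, and $q$ is $5$ or $10$. On vectors that sum to zero within each group, $\Sigma-0.1I_p$ has eigenvalues $0.6$ and $0.2$. On the span of the two group indicators it has a positive trace and determinant
$$
(0.6+0.3q)\big(0.2+0.7(p-q)\big)-0.25\,q(p-q)\geq(p-q)(0.42-0.04q)\geq0 .
$$
Hence Theorem \ref{thm:up} applies with $\phi=0.1$ for every $p$, although $\lambda_{\max}(\Sigma)$ is of order $p$. For fixed coefficients and noise level, it gives sign consistency as soon as $\log p=o(n)$. The left-hand side of \eqref{IC} equals $0.5q/(0.7+0.3q)>1$, so IC fails.

In Theorem \ref{thm:low}, the condition $B\geq b\sqrt q$ only says that $\Theta$ has room for $q$ uncorrelated coefficients of size $b$. The condition $p\leq q^A$ keeps the depth of our construction bounded. The minimum with $p$ in \eqref{nsmall} plays no role when $n\leq p$.

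\subsection{Comparison with other methods}

\paragraph{The original gEN.}
The concave term in \eqref{pen} cannot be replaced by the $\ell_1$ norm. If \eqref{IC} fails at an index $j$, then \eqref{gEN} recovers the signs with probability at most $1/2$, for all $n$, $\lambda$ and $\eta$. The argument is that of \cite{Wai} for the Lasso. Write
\begin{equation}\label{decomp}
\bX_j=\bX_S\Sigma_{SS}^{-1}\Sigma_{Sj}+E_j,
\end{equation}
where $E_j$ is independent of $(\bX_S,\by)$ and has i.i.d.\ centered Gaussian entries of variance at most $1$. Let $\br$ be the residual of the minimizer of \eqref{gEN} among vectors supported on $S$. If the signs are recovered, the optimality conditions give
$$
\big|\Sigma_{jS}\Sigma_{SS}^{-1}\sign(\beta^\star_S)+2E_j'\br/\lambda\big|\leq1 .
$$
This forces the symmetric random variable $E_j'\br$ to have a prescribed sign.

The condition GIC displayed in the introduction of \cite{gEN} may seem to say otherwise. It lacks a factor $\Sigma_{SS}$ in front of $\beta^\star_S$ that is present in the proofs of that paper. With this factor, and with $\bX'\bX/n$ replaced by $\Sigma$, the quantity bounded in GIC is the one in \eqref{IC}.

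\paragraph{Nonconvex and multi-stage methods.}
When the condition number of $\Sigma$ is bounded, the multi-stage procedure of \cite[Theorem 1]{TZhang} recovers the support with $n$ of order $(q+\sigma^2/b^2)\log p$, whatever $B$ is. Convexity thus replaces $q$ by $B^2/b^2$. It costs only a constant factor when the non null coefficients have comparable sizes. If instead $\sigma=b=1$, $B^2=q^3$ and $p=q^4$, the best convex penalty needs of the order of $q^3\log q$ observations in the worst case, against $q\log q$.

\paragraph{Marginal screening.}
For independent covariates, $n^\star$ is the order of the sample size at which ranking the marginal correlations recovers the support \cite{FRG}. On such designs the Lasso does not suffer from large coefficients \cite{Wai}. Theorem \ref{thm:low} shows that this advantage can be lost, for all convex penalties at once, at any condition number larger than one.

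\section{Discussion}\label{sec:disc}

The quadratic term introduced in \cite{gEN} does remove the irrepresentable condition, provided that it is paired with a concave separable term. In the regime of Corollary \ref{cor}, the resulting convex penalty is minimax optimal among all convex penalties up to a constant factor in the sample size. Within that factor, the worst-case number of errors drops from more than $q^{1-\gamma}$ to zero.

The results have several limitations. Theorem \ref{thm:up} assumes that $\Sigma$ and $b$ are known. Theorem \ref{thm:low} is a worst-case statement over designs and signals, and its constant is far from sharp. It does not cover penalties or tuning parameters computed from the data, and it cannot cover all of them, since each stage of \cite{TZhang} uses such a penalty. We do not know whether $q^{1-\gamma}$ can be replaced by a constant fraction of $q$ at a smaller sample size of order $B^2/b^2$.

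\section{Proofs}\label{sec:proofs}

We use three classical facts. The letter $C$ denotes absolute constants whose value may change from line to line.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $Z$ is an $n\times d$ standard Gaussian matrix, $x>0$ and $d+x\leq n$, then $\norm{Z'Z/n-I_d}\leq C\sqrt{(d+x)/n}$ with probability at least $1-2e^{-x}$ \cite{DS}.
\item\label{F2} If $U$ is uniform on the unit sphere of $\R^d$, then $\bP(|U_1|>t)\leq2e^{-dt^2/2}$ for all $t>0$ \cite{Ball}.
\item\label{F3} Let $\bP$ be a standard Gaussian measure and $\cA$ an event of positive probability. The quadratic Wasserstein distance between $\bP$ and $\bP(\cdot\mid\cA)$ is at most $\sqrt{2\log(1/\bP(\cA))}$. This is a special case of Talagrand's transportation inequality \cite{Tal}.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:kkt}}

We have
$$
\rho(t)-\frac{\phi b}8|t|=-\frac\phi2\int_0^{|t|}\min(u,b/4)\,du .
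$$
This function is differentiable and its derivative is $\frac\phi2$-Lipschitz. Since $\frac12\beta'\Sigma\beta$ is $\phi$-strongly convex, the first claim follows. The criterion therefore has a unique minimizer. With $w=\bX'(\by-\bX\beta)/n-\Sigma\beta$, it is characterized by $w_j=\frac{d\rho}{dt}(\beta_j)$ if $\beta_j\neq0$, and $|w_j|\leq\phi b/8$ if $\beta_j=0$.

Take $\beta=\tb$. Then $w_S=0$ by definition. On $\Omega_1$, for $j\in S$, the entry $\tb_j$ has the sign of $\beta^\star_j$ and $|\tb_j|\geq b/4$, so the derivative of $\rho$ vanishes at $\tb_j$. The conditions for $j\notin S$ are exactly $\Omega_2$. \qed

\subsection{Proof of Theorem \ref{thm:up}}

We follow the primal-dual witness scheme of \cite{Wai}. Put $V=\sigma^2+B^2$, $s=|S|$ and $x=c_0n\phi^2b^2/V$. We may assume $x\geq1$, since otherwise the bound exceeds one. As $\phi\leq1$, $b\leq B$ and $s\phi b^2\leq B^2$, we have $x\leq c_0n$ and $sx\leq c_0n$.

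\paragraph{The event $\Omega_2$.}
Let $\br=\by-\bX\tb$. Since $\tb$ minimizes $\norm{\by-\bX\beta}^2+n\beta'\Sigma\beta$ among vectors supported on $S$, we have $\norm{\br}\leq\norm{\by}$ and $\bX_S'\br/n=\Sigma_{SS}\tb_S$. By \eqref{decomp}, for $j\notin S$,
$$
\bX_j'\br/n-(\Sigma\tb)_j=E_j'\br/n .
$$
Given $(\bX_S,\by)$, this is a centered Gaussian variable with variance at most $\norm{\by}^2/n^2$. Moreover $\bP(\norm{\by}^2>4nV)\leq e^{-n/2}$. For $c_0\leq1/512$ we obtain
$$
\bP(\Omega_2^c)\leq e^{-n/2}+2(p-s)\exp\Big(-\frac{n\phi^2b^2}{512V}\Big)\leq\big(1+2(p-s)\big)e^{-x}.
$$

\paragraph{The event $\Omega_1$.}
We may assume $s\geq1$. Put $G=\bX_S\Sigma_{SS}^{-1/2}$, $z=\Sigma_{SS}^{1/2}\beta^\star_S$ and $\widetilde z=\Sigma_{SS}^{1/2}\tb_S$. Then
$$
\widetilde z-\frac z2=\Big(\frac{G'G}n+I_s\Big)^{-1}\Big[\Big(\frac{G'G}n-I_s\Big)\frac z2+\frac{G'\beps}n\Big].
$$
Since $s+1+x\leq3sx\leq n$, we can apply \ref{F1} to the matrix $(G,\beps/\sigma)$. With probability at least $1-2e^{-x}$,
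\begin{equation}\label{l2}
\norm{\widetilde z-z/2}\leq C\sqrt{V(s+x)/n}.
\end{equation}
Write $\widetilde z-z/2=\alpha z+\zeta$ with $\zeta\perp z$. For $j\in S$ we have
$$
\tb_j-\beta^\star_j/2=\alpha\beta^\star_j+(\Sigma_{SS}^{-1/2}\zeta)_j .
$$
Since $\norm z^2\geq\phi sb^2$ and $s+x\leq2sx$, inequality \eqref{l2} gives $|\alpha|\leq C\sqrt{c_0}$.

If $s=1$ then $\zeta=0$, so let $s\geq2$. Replacing $G$ by $GO$, where $O$ is orthogonal and $Oz=z$, leaves $\by$ and the law of $(G,\beps)$ unchanged, and turns $\zeta$ into $O'\zeta$. The direction of $\zeta$ is therefore uniform in $z^\perp$. The rows of $\Sigma_{SS}^{-1/2}$ have norm at most $\phi^{-1/2}$. By \ref{F2} and \eqref{l2}, outside a further event of probability $2se^{-x}$, all $j\in S$ satisfy
$$
(\Sigma_{SS}^{-1/2}\zeta)_j^2\leq\frac{\norm\zeta^2}\phi\min\Big(1,\frac{2x}{s-1}\Big)\leq\frac{CVx}{n\phi}\leq Cc_0b^2 .
$$
If $c_0$ is small enough, then $|\alpha|\leq1/8$ and $|(\Sigma_{SS}^{-1/2}\zeta)_j|\leq b/8$, so $\Omega_1$ holds.

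Altogether $\bP(\Omega_1^c\cup\Omega_2^c)\leq(3+2p)e^{-x}\leq5pe^{-x}$, and Lemma \ref{lem:kkt} concludes the proof. \qed

\subsection{Proof of Theorem \ref{thm:low}}

Throughout, $q$ is large in terms of $(\kappa,A,\gamma)$, and asymptotic notation refers to $q\to\infty$, uniformly in the other parameters. We shall take $c\leq1$, so that $q\leq n\leq p\log p$. Put $\nu=\gamma/7$ and
$$
N=\lceil q^\nu\rceil,\qquad k=\lceil q^{1-6\nu}\rceil,\qquad m=q^{1-7\nu},\qquad L=\sqrt{\nu\log q},\qquad\pi_0=q^{-\nu/4}.
$$
Thus $m$ is the number of tolerated errors and $\pi_0$ is the probability in the statement.

\subsubsection*{Step 1: the design}

Choose $\theta\in(0,1/2]$ such that $(1+\theta)^2\leq\kappa(1-\theta)^2(1-\theta^2)$, and set
$$
a=640\,b,\qquad C_1=\sqrt2\,\theta^{-A/\nu},\qquad K=\min(B^2/b^2,\,p),\qquad P_0=\frac K{2\,(640\,C_1)^2}.
$$
Note that $q\leq K\leq p$. Let $\ell$ be the largest integer such that $T=1+N+\dots+N^\ell$ satisfies $4kT\leq P_0$. Put $M=\lfloor P_0/T\rfloor$ and $P=MT$. Then
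\begin{equation}\label{sizes}
1\leq\ell\leq A/\nu,\qquad4k\leq M\leq4k(N+1),\qquad P_0/2\leq P\leq P_0\leq p/2 .
\end{equation}

Arrange $P$ of the indices $1,\dots,p$ into $M$ complete $N$-ary trees of height $\ell$, each with $T$ nodes. Call the other indices \emph{isolated}. Let $f_1,\dots,f_p$ be the canonical basis of $\R^p$. Define $v_j=f_j$ if $j$ is a leaf or is isolated, and otherwise
\begin{equation}\label{vj}
v_j=\sqrt{1-\theta^2}\,f_j+\frac\theta{\sqrt N}\sum_{i\text{ child of }j}v_i .
\end{equation}
Let $\Gamma$ be the matrix with columns $v_j$, and let $\Sigma=\Gamma'\Gamma$.

The vector $v_j$ is supported on the subtree rooted at $j$. The terms of \eqref{vj} are therefore orthogonal, and $\norm{v_j}=1$ by induction. Let $Q_{ij}=N^{-1/2}$ if $i$ is a child of $j$, and $Q_{ij}=0$ otherwise. The non null columns of $Q$ are orthonormal, so $\norm Q\leq1$. By \eqref{vj}, $\Gamma(I_p-\theta Q)$ is diagonal with entries in $[\sqrt{1-\theta^2},1]$. Hence $\Sigma$ is a correlation matrix with condition number at most $\kappa$.

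\subsubsection*{Step 2: the signals}

List the nodes of each tree in post-order: every subtree occupies consecutive positions, with its root last. A \emph{state} is a vector $t\in\{0,\dots,T\}^M$. In state $t$, the first $t_i$ nodes of tree $i$ are \emph{visited}. If $t_i<T$, tree $i$ is \emph{unfinished}, and its node in position $t_i+1$ is its \emph{next node}.

Let $h(j)$ be the height of node $j$, equal to $0$ for leaves. Define
$$
\beta(t)_j=a\,(\sqrt N/\theta)^{h(j)}\quad\text{if $j$ is visited and has no visited parent,}
$$
and $\beta(t)_j=0$ otherwise. An unvisited node that has a visited child lies on the path from the root to the next node. Hence $\norm{\beta(t)}_0\leq MN\ell$.

Let $z(t)=\Gamma\beta(t)$ be the whitened signal. Visiting a next node $j$ switches on its coefficient and switches off those of its children. By \eqref{vj}, this adds $\alpha_jf_j$ to $z(t)$, where $\alpha_j=a$ for a leaf and $\alpha_j=a\sqrt{1-\theta^2}(\sqrt N/\theta)^{h(j)}\geq a$ otherwise. Thus
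\begin{equation}\label{z}
z(t)=\sum_{j\text{ visited}}\alpha_jf_j,\qquad
\norm{z(t)}^2\leq Ma^2N^\ell\sum_{h=0}^\ell\theta^{-2h}\leq C_1^2a^2P\leq\frac{B^2}2 .
\end{equation}

We call \emph{test signal} any $\beta(t)$, possibly with $k$ isolated coordinates set to $\pm b$. Put
$$
s=MN\ell+k+\lceil m\rceil=O(q^{1-4\nu}).
$$
Test signals belong to $\Theta$, because $s\leq q$ and $kb^2\leq B^2/2$. Any vector with at most $m$ sign errors relative to a test signal has at most $s$ non null entries.

\subsubsection*{Step 3: estimators that make few errors}

From now on we assume that a convex estimator satisfies
\begin{equation}\label{hyp}
\bP\big(H(\hb,\beta^\star)\leq m\big)>\pi_0\quad\text{for every test signal }\beta^\star,
\end{equation}
and we show that $n$ must exceed the upper bound in \eqref{nsmall}.

Embed $\R^p$ in $\R^{p+1}$ by adding a basis vector $f_0$. The matrix $W=(\beps/\sigma,\,\bX\Gamma^{-1})$, with columns indexed by $0,\dots,p$, is standard Gaussian. Write $\ip e{\bar e}_W=\ip{We}{W\bar e}/n$ and $\norm e_W^2=\ip ee_W$. Given the signal $\beta^\star$, the estimator is a function of $W$. Its residual is $\by-\bX\hb=We$, where
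$$
e=\Gamma(\beta^\star-\hb)+\sigma f_0
$$
is called the \emph{error vector}. If $\hb$ minimizes \eqref{crit}, then $R(\hb)<\infty$ and, by convexity,
\begin{equation}\label{K}
R(u)\geq R(\hb)+\ip e{\Gamma(u-\hb)}_W\qquad\text{for all }u\in\R^p .
\end{equation}
This is the only property of $R$ that we use.

Let $\cV=\{\Gamma u+xf_0:\ \norm u_0\leq4s,\ x\in\R\}$, and let $\cE$ be the event that
\begin{equation}\label{RIP}
|\ip e{\bar e}_W-\ip e{\bar e}|\leq\delta\norm e\norm{\bar e}\quad\text{for all }e,\bar e\in\cV,
\qquad\text{where }\delta=C\sqrt{\frac{s\log p}n}.
\end{equation}
Apply \ref{F1} to each of the at most $p^{8s}$ subspaces spanned by $f_0$ and $8s$ of the $v_j$. For a suitable $C\geq1$ this gives $\bP(\cE^c)\leq1/p$. Since $n\geq q$, we have
\begin{equation}\label{delta}
\delta\leq1/10,\qquad k\leq n\delta^2,\qquad n\delta^4=O(q^{1-8\nu}\log^2q)=o(m).
\end{equation}
By \eqref{vj}, each $f_j$ is a combination of at most $N+1$ columns of $\Gamma$. Hence the span of any $k$ of the $f_j$ is contained in $\cV$.

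For a test signal $\beta^\star$, let $\cG(\beta^\star)$ be the set of $W\in\cE$ for which $\hb$ minimizes \eqref{crit} and $H(\hb,\beta^\star)\leq m$. By \eqref{hyp}, $\bP(\cG(\beta^\star))\geq\pi_0/2$. For each state $t$, fix once and for all a matrix $W_t\in\cG(\beta(t))$. Let $\hb_t$ and $e_t$ be the corresponding estimate and error vector, which are non random, and put
$$
\tau_t=\norm{e_t}/\sqrt n\ \geq\ \sigma/\sqrt n .
$$

Let $I$ be a set of $k$ indices such that $f_j\perp e_t$ for all $j\in I$. The columns $Wf_j$, $j\in I$, are independent of $We_t$. Hence the variables
$$
\xi_j=\ip{We_t}{Wf_j}/\norm{We_t},\qquad j\in I,
$$
are i.i.d.\ standard Gaussian. On $\cE$ we have $\ip{e_t}{f_j}_W=\widehat\tau\xi_j$, where $\widehat\tau=\norm{We_t}/n\geq0.9\,\tau_t$.

Let $\mu=k\,\bP(\xi_j\geq L)$, which is of order $kq^{-\nu/2}/\sqrt{\log q}$. Then
\begin{equation}\label{mu}
\pi_0\mu/m\to\infty\qquad\text{and}\qquad\frac{\pi_0\mu}{16k}\geq q^{-\nu}=e^{-L^2}.
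\end{equation}
If $Z$ is binomial with $k$ trials and mean $\mu$, Chebyshev's inequality gives $\bP(Z<\mu/2)\leq4/\mu\leq\pi_0/4$. Therefore
\begin{equation}\label{bin}
\bE\big[\mathbf 1_{\cG}\,(Z-2m)_+\big]\geq\pi_0\mu/16\qquad\text{for every event $\cG$ with }\bP(\cG)\geq\pi_0/2 .
\end{equation}

\begin{lem}\label{lem:stab}
Let $t$ be a state, $\beta^\star$ a test signal and $D=\norm{\Gamma\beta^\star-z(t)}$. Let $W\in\cG(\beta^\star)$, with error vector $e$. Then
\begin{equation}\label{stab}
\norm{e-e_t}\leq3(D+\delta\norm{e_t}).
\end{equation}
If moreover $D\leq\sqrt k\,L\tau_t$ and $I$ is as above, then all but at most $m$ indices $j\in I$ satisfy
\begin{equation}\label{score}
\big|\ip e{f_j}_W-\ip e{f_j}-\widehat\tau\xi_j\big|\leq L\tau_t/4 .
\end{equation}
\end{lem}

\begin{proof}
Put $d=\Gamma\beta^\star-z(t)$ and $w=\Gamma(\hb-\hb_t)$, so that $e-e_t=d-w$. Adding the inequalities \eqref{K} for $\hb$ and $\hb_t$ gives $\ip ew_W\geq\ip{e_t}w_{W_t}$. By \eqref{RIP},
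$$
\ip{d-w}w\geq-\delta(\norm e+\norm{e_t})\norm w,
$$
and so $\norm w\leq D+\delta(\norm e+\norm{e_t})$. Therefore $\norm{e-e_t}\leq2D+2\delta\norm{e_t}+\delta\norm{e-e_t}$, which implies \eqref{stab}.

The quantity inside the absolute value in \eqref{score} is $\Delta_j=\ip{e-e_t}{f_j}_W-\ip{e-e_t}{f_j}$. Apply \eqref{RIP} to $e-e_t$ and $\sum_{j\in I}\Delta_jf_j$, and then use \eqref{stab} and \eqref{delta}:
$$
\sum_{j\in I}\Delta_j^2\leq\delta^2\norm{e-e_t}^2\leq18\,\delta^2(kL^2+n\delta^2)\tau_t^2\leq36\,n\delta^4L^2\tau_t^2 .
$$
At most $576\,n\delta^4\leq m$ indices can thus have $|\Delta_j|>L\tau_t/4$.
\end{proof}

\subsubsection*{Step 4: the residual cannot be large}

\begin{lem}\label{lem:ceil}
Every state $t$ satisfies $L\tau_t\leq4b$.
\end{lem}

\begin{proof}
Suppose that $L\tau_t>4b$. For an isolated index $j$ we have $\ip{\Gamma u}{f_j}=u_j$ for all $u$, and $\bX_j=Wf_j$. There are at least $p/2\geq k+m$ isolated indices, so we can choose a set $I$ of $k$ of them on which $\hb_t$ vanishes. Then $f_j\perp e_t$ for $j\in I$.

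Let $\omega$ be uniform on $\{-1,1\}^I$ and independent of $W$, and take the signal $\beta^\omega=\beta(t)+b\sum_{j\in I}\omega_jf_j$. Call the configuration $x=(\omega,W)$ \emph{good} if $W\in\cG(\beta^\omega)$. This has probability at least $\pi_0/2$. Put
$$
g_j=\ip e{f_j}_W=\bX_j'(\by-\bX\hb)/n,
$$
and define
$$
\cJ(x)=\{j\in I:\ \omega_j\xi_j\leq-L\},\qquad
\cJ^+(x)=\{j\in\cJ(x):\ \omega_j\hb_j>0>\omega_jg_j\}.
$$
The size of $\cJ(x)$ is binomial with $k$ trials and mean $\mu$.

Let $x$ be good. Lemma \ref{lem:stab} applies with $D=\sqrt k\,b$. If $j\in\cJ(x)$ has the correct sign and satisfies \eqref{score}, then, since $\ip e{f_j}=b\omega_j-\hb_j$,
$$
\omega_jg_j\leq b-0.9L\tau_t+L\tau_t/4<0 .
$$
Hence
\begin{equation}\label{few}
|\cJ(x)\setminus\cJ^+(x)|\leq2m\quad\text{for every good }x .
\end{equation}

For $j\in I$, let $x^j$ be obtained from $x$ by changing the signs of both $\omega_j$ and the column $Wf_j$. This map preserves the law of $x$. It leaves $\by$, $We_t$ and the set $\cJ$ unchanged, and its only effect on $\bX$ is to change the sign of $\bX_j$.

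We claim that, if $i\neq j$ and $x^i,x^j$ are both good, then $\{i,j\}$ cannot be contained in both $\cJ^+(x^i)$ and $\cJ^+(x^j)$. Denote by $(\bX,\hb,\br,g)$ and $(\bar\bX,\bar\beta,\bar\br,\bar g)$ the designs, estimates, residuals and scores of these two configurations. The response is the same, and the designs differ by the signs of columns $i$ and $j$. Adding the two inequalities \eqref{K}, and using $\bX\hb-\bar\bX\bar\beta=\bar\br-\br$, we get
$$
0\leq\ip\br{\bX(\hb-\bar\beta)}+\ip{\bar\br}{\bar\bX(\bar\beta-\hb)}
=-\norm{\br-\bar\br}^2-2n\sum_{l\in\{i,j\}}\big(g_l\bar\beta_l+\bar g_l\hb_l\big).
$$
The two signals have opposite signs at $i$ and at $j$. If $l\in\{i,j\}$ belongs to both sets $\cJ^+$, it follows that $g_l\bar\beta_l>0$ and $\bar g_l\hb_l>0$. This cannot hold for both values of $l$, which proves the claim.

Let $\cN(x)=\{j\in I:\ x^j\text{ is good and }j\in\cJ^+(x^j)\}$, a subset of $\cJ(x)$. By the claim, every pair $\{i,j\}\subset\cN(x)$ satisfies $j\in\cJ(x^i)\setminus\cJ^+(x^i)$ or $i\in\cJ(x^j)\setminus\cJ^+(x^j)$. Counting pairs with \eqref{few} gives $\binom{|\cN(x)|}2\leq2m|\cN(x)|$, that is, $|\cN(x)|\leq4m+1$. On the other hand, since $x^j$ has the law of $x$, \eqref{few} and \eqref{bin} give
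$$
\bE|\cN(x)|=\bE\big[\mathbf 1_{\{x\text{ good}\}}\,|\cJ^+(x)|\big]\geq\pi_0\mu/16 .
$$
This contradicts \eqref{mu}.
\end{proof}

\subsubsection*{Step 5: the optimal value along the chains}

For a state $t$ and $W\in\cE$, define
$$
F(t,W)=\inf_{\norm u_0\leq s}\Big\{\frac12\norm{z(t)-\Gamma u+\sigma f_0}_W^2+R(u)\Big\},
\qquad\Psi(t)=\bE[F(t,W)\mid\cE].
$$
The function $F(t,\cdot)$ is measurable, as an infimum of continuous functions. It is bounded on $\cE$: take $u=\hb_t$ for an upper bound, and use \eqref{K} at $W_t$ together with \eqref{RIP} for a lower bound. So $\Psi(t)$ is finite.

The next lemma extracts a subgradient inequality for $\Psi$ from any event on which the estimator succeeds, even a rare one.

\begin{lem}\label{lem:sub}
Let $t,\bar t$ be states, and let $\cA\subset\cG(\beta(t))$ be an event with $\bP(\cA)\geq e^{-L^2}$. Let $e$ be the error vector when the signal is $\beta(t)$. Then
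$$
\Psi(\bar t)\geq\Psi(t)+\bE\big[\ip e{z(\bar t)-z(t)}_W\,\big|\,\cA\big]-aL\tau_t/4 .
$$
\end{lem}

\begin{proof}
Put $d=z(\bar t)-z(t)$. Take $W\in\cA$, with estimate $\hb$ and error vector $e$, and take any $\bar W\in\cE$. For $\norm u_0\leq s$, put $w=d-\Gamma(u-\hb)\in\cV$, so that $z(\bar t)-\Gamma u+\sigma f_0=e+w$. By \eqref{K},
\begin{align*}
\frac12\norm{e+w}_{\bar W}^2+R(u)\geq{}&\Big(\frac12\norm e_{\bar W}^2+R(\hb)\Big)+\ip ed_W\\
&+\big(\ip ew_{\bar W}-\ip ew_W\big)+\frac12\norm w_{\bar W}^2 .
\end{align*}
The first bracket is at least $F(t,\bar W)$, because $\norm\hb_0\leq s$. By \eqref{stab} with $D=0$, we have $\norm e\leq1.3\sqrt n\,\tau_t$. With $\norm\cdot_F$ the Frobenius norm, \eqref{RIP} then gives
$$
|\ip ew_{\bar W}-\ip ew_W|\leq\frac{\norm{W-\bar W}_F}n\big(\norm e\norm{\bar Ww}+\norm{We}\norm w\big)\leq3\tau_t\norm{W-\bar W}_F\norm w .
$$
Also $\frac12\norm w_{\bar W}^2\geq0.45\norm w^2$. Minimizing over $\norm w$ and taking the infimum over $u$, we obtain
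$$
F(\bar t,\bar W)\geq F(t,\bar W)+\ip ed_W-5\tau_t^2\norm{W-\bar W}_F^2 .
$$
Since $\bP(\cE)\geq\bP(\cA)\geq e^{-L^2}$, \ref{F3} and the triangle inequality provide a coupling of $W\sim\bP(\cdot\mid\cA)$ and $\bar W\sim\bP(\cdot\mid\cE)$ with $\bE\norm{W-\bar W}_F^2\leq8L^2$. Take expectations under this coupling. By Lemma \ref{lem:ceil}, the loss is at most $40L^2\tau_t^2\leq160\,bL\tau_t=aL\tau_t/4$.
\end{proof}

\begin{lem}\label{lem:gain}
If at least $2k$ trees are unfinished in state $t$, there is a state $\bar t$, obtained by visiting one next node, such that
$$
\Psi(\bar t)\geq\Psi(t)+aL\tau_t/4 .
$$
\end{lem}

\begin{proof}
Let $j$ be the next node of an unfinished tree. The inner product $\ip{v_i}{f_j}$ vanishes unless $i$ is $j$ or an ancestor of $j$. These nodes are unvisited, so $\beta(t)$ vanishes on them. Hence an estimate of $\beta(t)$ with no sign error in this tree has an error vector orthogonal to $f_j$.

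As $\hb_t$ has at most $m\leq k$ errors, we can choose a set $I$ of $k$ next nodes with $f_j\perp e_t$. They lie in distinct trees. For $j\in I$, let
$$
\cA_j=\big\{W\in\cG(\beta(t)):\ \ip e{f_j}_W\geq L\tau_t/2\big\}.
$$
Let $W\in\cG(\beta(t))$. All but at most $2m$ indices $j\in I$ satisfy both $\ip e{f_j}=0$ and \eqref{score}. For such an index, $\xi_j\geq L$ implies $W\in\cA_j$. By \eqref{bin}, $\sum_{j\in I}\bP(\cA_j)\geq\pi_0\mu/16$. By \eqref{mu}, some $j\in I$ has $\bP(\cA_j)\geq e^{-L^2}$.

Let $\bar t$ be obtained by visiting this node. Then $z(\bar t)-z(t)=\alpha_jf_j$ with $\alpha_j\geq a$. Lemma \ref{lem:sub} with $\cA=\cA_j$ gives $\Psi(\bar t)-\Psi(t)\geq aL\tau_t/2-aL\tau_t/4$.
\end{proof}

\subsubsection*{Step 6: conclusion}

For an integer $r$ with $0\leq r\leq P$, let $\psi(r)$ be the maximum of $\Psi(t)$ over the states with $\sum_it_i=r$. Fix a maximizing state, and let $\tau(r)$ be its value of $\tau_t$. If $r\leq P/2$, at least $M/2\geq2k$ trees are unfinished, so Lemma \ref{lem:gain} gives
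\begin{equation}\label{incr}
\psi(r+1)-\psi(r)\geq aL\tau(r)/4,\qquad0\leq r\leq P/2 .
\end{equation}

Now let $P/4\leq r\leq P/2$, so that $r\geq T$, and let $t$ be the maximizing state. Let $t^{-i}$ be obtained from $t$ by setting $t_i$ to zero. By \eqref{z}, $\sum_i\big(z(t)-z(t^{-i})\big)=z(t)$. Apply Lemma \ref{lem:sub} with $\bar t=t^{-i}$ and $\cA=\cG(\beta(t))$, and sum over $i$. Since $\Psi(t^{-i})\leq\psi(r-t_i)$, we get
\begin{align*}
\sum_{i=1}^M\big(\psi(r)-\psi(r-t_i)\big)
&\leq\bE\big[\ip e{z(t)}_W\,\big|\,\cA\big]+MaL\tau(r)/4\\
&\leq\big(2C_1\sqrt{nP}+ML/4\big)\,a\,\tau(r).
\end{align*}
The second line uses \eqref{RIP}, \eqref{z} and $\norm e\leq1.3\sqrt n\,\tau(r)$.

Let $\underline\tau(r)=\min\{\tau(r-1),\dots,\tau(r-T)\}$. By \eqref{incr}, the left-hand side is at least $\sum_it_i\,aL\underline\tau(r)/4\geq PaL\underline\tau(r)/16$. Therefore
\begin{equation}\label{rec}
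\underline\tau(r)\leq\Big(\frac{32\,C_1}L\sqrt{\frac nP}+\frac4T\Big)\tau(r),\qquad P/4\leq r\leq P/2 .
\end{equation}

Suppose that $n\leq PL^2/(128\,C_1)^2$. As $T\geq N\geq16$, \eqref{rec} gives $\tau(r)\geq2\underline\tau(r)$ in this range. Since $\tau(r)\geq\sigma/\sqrt n$ for all $r$, induction on $r$ shows that
$$
\tau(r)\geq2^{(r-P/4)/T}\,\sigma/\sqrt n\qquad\text{for }0\leq r\leq P/2 .
$$
Take $r=\lfloor P/2\rfloor$, and use $M\geq4k$ and Lemma \ref{lem:ceil}. We find
$$
2^{k-1}\leq\frac{4b\sqrt n}{L\sigma}\leq4\,e^{m}\sqrt{p\log p}.
$$
This is false for large $q$, because $k\geq q^\nu m$ and $p\leq q^A$. Hence $n>PL^2/(128\,C_1)^2$.

Lemma \ref{lem:ceil} and $\tau_t\geq\sigma/\sqrt n$ also give $n\geq L^2\sigma^2/(16b^2)$. Recall that $P\geq P_0/2$ and $L^2\geq(\nu/A)\log p$. There is thus a constant $c\in(0,1]$, depending only on $(\kappa,A,\gamma)$, such that \eqref{hyp} implies
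$$
n>c\,\Big(K+\frac{\sigma^2}{b^2}\Big)\log p\geq c\,\min\Big\{\frac{\sigma^2+B^2}{b^2},\,p\Big\}\log p .
$$
Under \eqref{nsmall}, \eqref{hyp} therefore fails for some test signal $\beta^\star\in\Theta$. This proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor}}

Part (i) follows from Theorem \ref{thm:up} with $C=3/(c_0\phi^2)$, as soon as $p\geq5$. For part (ii), apply Theorem \ref{thm:low} with $\kappa=1/\phi$, and take the test signal found in its proof. A correlation matrix has $\lambda_{\max}\geq1$, so the matrix obtained has $\lambda_{\min}\geq\phi$. Finally, $n\leq p\leq c\,p\log p$ for large $q$, so $n\leq cn^\star$ implies \eqref{nsmall}. \qed

\end{document}
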